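# On the Width That Depth Cannot Replace in RNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

In a linear RNN, extra layers can make up for a small hidden size. We ask whether the same trade is available for the functions computed by bilinear RNNs (BIRNNs). For every BIRNN with an invertible transition, we prove a lower bound on the width of any network with smooth activations that computes the same function, whatever its depth. Linear 2RNNs attain the bound when the BIRNN is irreducible or has the identity among its transitions. Unlike the criteria known from state tracking, the answer depends on the representation through which the transition group acts. This can make an exponential difference. Computing the determinant of a matrix with $2k+1$ diagonals, read row by row, takes width exactly $\binom{2k}{k}$ at any depth. One division at the readout lowers the width to $2k$.

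## 1 Introduction

In feedforward networks, depth is a substitute for width: layers barely wider than the input and output already give universal approximation (Kidger and Lyons, 2020). Lizaire et al. (2026) found a similar trade in linear RNNs, where $L$ layers of size $n$ can copy an input with lag $L(n-1)$. For multiplicative networks, they showed that depth raises the degree of the polynomials computed, so width cannot replace depth.

This leaves the opposite direction. A single BIRNN layer computes a function of degree one in each input, whereas a deep, narrow network has arbitrarily many hidden units and arbitrarily high degree at its disposal. **How narrow can a network be and still compute a given BIRNN, if its depth is unrestricted?**

Our results are the following:

- We attach an integer $\beta$ to every BIRNN with an invertible transition, and show that no smooth network of smaller width computes it (Theorem 1). Activations may act in depth and in the recurrence.
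- We determine the least width exactly for two broad classes (Theorem 2). If the identity is a transition, depth achieves nothing beyond putting the transitions in block triangular form.
- We show that a single division can save an exponential amount of width that no depth can recover (Theorem 3).

**Related work.** BIRNNs are weighted automata, so their least single-layer size is a Hankel rank (Rabusseau et al., 2019). Sontag (1979) developed the realization theory of general polynomial recurrences. Decomposition into layers goes back to Krohn and Rhodes (1965), with a version for linear automata by Plotkin and Plotkin (2015).

The closest results concern state tracking (Merrill et al., 2024). Shakerinava et al. (2026) show that diagonal stacks at finite precision track exactly the solvable groups. Heo et al. (2026) relate depth to extensions of Lie algebras. The preprint *Orbit* (2027) uses block sizes to bound the finite groups that a stack can decide with a margin. For linear differential equations, reduction to lower order is governed by the smallest representations of the simple factors of the Galois group (Singer, 1985; Nguyen and van der Put, 2010).

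These obstructions ask whether the factors of a group fit inside a layer. For band determinants the only simple factor is $\mathfrak{sl}_{2k}$, which fits in width $2k$, so our bound needs a different mechanism. The proof borrows two standard tools: the linear action of a nonlinear map on Taylor coefficients (Carleman, 1932), and the use of words of minimal rank in semigroup theory.

## 2 Preliminaries

**Notation.** A *word* is a finite sequence $w=x_1\cdots x_t$ of inputs in $\mathbb R^d$, and $A_w=A(x_t)\cdots A(x_1)$. Smooth means $C^\infty$. A network *computes* $f$ if its output equals $f(w)$ for every nonempty word $w$.

**Models.** We define the targets first, then the networks that must compute them.

**Definition 1 (BIRNN).** A single-layer BIRNN of size $m$ consists of a linear map $A:\mathbb R^d\to\mathbb R^{m\times m}$, a state $h_0$ and a readout matrix $O$. It computes $f(w)=OA_wh_0$.

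An input $x$ is *regular* if $A(x)$ is invertible, and a word is regular if all its letters are. The BIRNN is *nondegenerate* if a regular input exists. It is *minimal* if the states $A_wh_0$ span $\mathbb R^m$ and no $h\ne0$ has $OA_wh=0$ for all $w$. Passing to a subquotient makes any BIRNN minimal and preserves nondegeneracy.

**Definition 2 (Linear 2RNN).** With $h^{(0)}_t=x_t$, layer $l$ computes
$$h_t^{(l)}=M^{(l)}\big(h_t^{(l-1)}\big)\,h_{t-1}^{(l)}+U^{(l)}h_t^{(l-1)}+b^{(l)},$$
where $M^{(l)}$ is an affine matrix-valued map. The output is linear in the last layer. The network has *width* $n$ if every $M^{(l)}$ is block diagonal with blocks of size at most $n$.

**Definition 3 (Smooth stack).** A smooth stack of width $n$ has a state $z=(z^1,\dots,z^L)\in\mathbb R^N$, with $z^i\in\mathbb R^{n_i}$ and $n_i\le n$. From a fixed initial state it computes
$$z^i_t=F^i(x_t,z^1_{t-1},\dots,z^i_{t-1}),\qquad y_t=Y(x_t,z_{t-1}),$$
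where $F^i$ and $Y$ are smooth.

Width is at most hidden size, so our lower bounds also apply to hidden size. Every deep RNN or 2RNN of hidden size $n$ with smooth activations is a smooth stack of width $n$, even with skip connections.

## 3 Theoretical Results

Let $\mathcal H_{\rm lin}(n)\subseteq\mathcal H_{\rm sm}(n)$ be the sets of functions computed by linear 2RNNs and by smooth stacks of width $n$ and any finite depth. Throughout, $f$ is given by a minimal nondegenerate BIRNN.

### 3.1 Role of Width in Deep Networks: A Bound That Ignores Depth

Let $G\subseteq GL_m(\mathbb C)$ be the smallest algebraic group containing all $A_{w'}^{-1}A_w$, where $w,w'$ are regular words of equal length. It is connected (Lemma 1). Let $\mathfrak g$ be its Lie algebra.

On a composition factor $W$ of the $G$-module $\mathbb C^m$, the radical of $\mathfrak g$ acts by scalars. Taking traceless parts gives an irreducible action of $\mathfrak g/\mathrm{rad}\,\mathfrak g$. Hence
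$$W=U_1\otimes\dots\otimes U_j,$$
where the $U_i$ are nontrivial irreducible modules of distinct simple ideals of $\mathfrak g/\mathrm{rad}\,\mathfrak g$. Call $U_i$ *real* if $\mathfrak g\cap\mathbb R^{m\times m}$ acts on it by real matrices in some basis.

**Definition 4.** Put $\nu(U)=\dim U$ if $U$ is real, and $\nu(U)=2\dim U$ otherwise. Then $\beta(f)$ is the largest $\nu(U_i)$ over all composition factors, or $1$ if there is no $U_i$.

**Theorem 1.** *If $f\in\mathcal H_{\rm sm}(n)$, then $n\ge\beta(f)$.*

**Sketch of proof.** We find a family of words that all lead from one state of the stack to another, and whose first inputs may tend to zero. Taylor expansion places each $W$ inside a tensor product of Jacobian blocks of size at most $n$. As a suitable input tends to zero, every factor carrying a given simple ideal must vanish. The BIRNN vanishes only to first order, so just one factor can carry that ideal, and it must contain all of $U_i$. The complete proof is in Appendix A.2.

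For analytic activations, such as polynomials or $\tanh$, agreement on an open set of inputs implies agreement everywhere. The bound then holds even if inputs are kept away from zero.

**Corollary 1.** *For $d,m\ge2$, almost every BIRNN of size $m$ computes a function outside $\mathcal H_{\rm sm}(m-1)$.*

### 3.2 Role of Depth in Simulating BIRNNs: The Exact Width

**Theorem 2.** *Let $n\ge2$.*

*(a) Suppose that $A(x_*)=I$ for some input $x_*$. Let $b$ be the largest block size in a common block triangular form of the $A(x)$ with irreducible diagonal blocks. Then*
$$f\in\mathcal H_{\rm sm}(n)\iff f\in\mathcal H_{\rm lin}(n)\iff n\ge b.$$

*(b) Suppose that $\mathbb R^m$ is irreducible under the $A(x)$, or is a direct sum of irreducible subspaces. Then*
$$f\in\mathcal H_{\rm sm}(n)\iff f\in\mathcal H_{\rm lin}(n)\iff n\ge\beta(f).$$

**Sketch of proof.** Since $A$ is linear, each input moves at most one tensor factor of $W$, and the factor it moves depends periodically on time. A clock routes each input to the appropriate small recurrence, and further layers multiply the results. See Appendix A.4.

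In both cases, smooth activations save no width over a network with no activations at all. In case (a), the optimum is already visible in the single layer.

In case (b), depth can help by separating interleaved computations. Suppose an input is an $a\times a$ matrix that acts on the first factor of $(\mathbb R^a)^{\otimes j}$, after which the factors rotate. Then $m=a^j$ but $\beta=a$.

### 3.3 Depth and Division: An Exponential Separation

Read $x_t=(x_{t,0},\dots,x_{t,2k})$ as the entries of row $t$ of a matrix, placed in columns $t-k,\dots,t+k$. Let $\mathrm{band}_k(x_1\cdots x_T)$ be the determinant of the submatrix with rows and columns $1,\dots,T$.

**Theorem 3.** *Let $k\ge1$.*

1. *One BIRNN layer of size $\binom{2k}{k}$ computes $\mathrm{band}_k$, and no smooth stack of smaller width does.*
2. *A linear 2RNN of width $2k$ and hidden size $O(k^2)$ has two outputs whose quotient is $\mathrm{band}_k$ whenever all $x_{t,0}$ are nonzero.*

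**Sketch of proof.** By a classical transfer-matrix identity (see Molinari, 2008), the determinant is a $k\times k$ minor of a product of $2k\times2k$ matrices, divided by a monomial. This gives the second statement. It also shows that $G$ is the image of $GL_{2k}$ acting on $\bigwedge^k\mathbb C^{2k}$, so Theorem 1 gives the first. See Appendix A.5.

In particular, a streaming algorithm for band determinants with polynomial updates and readout needs $\binom{2k}{k}$ registers. Divisions can be removed from arithmetic circuits at a cost polynomial in size and degree (Strassen, 1973). For recurrent width, the cost can be exponential.

## 4 Conclusion

Depth can replace width for copying, but for bilinear recurrences it meets an exact limit. That limit is set by the representations occurring in the BIRNN, even when the same simple factors have far smaller ones.

Our results concern exact computation at all lengths with smooth activations. For nondegenerate BIRNNs outside the two classes of Theorem 2, we have proved only the lower bound. We do not treat degenerate BIRNNs, nonsmooth activations or approximation.

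# Supplementary Materials

## A Proofs of Theoretical Results

### A.1 Preliminaries for Proofs

Fix a regular input $x_*$ and put $A_*=A(x_*)$. Let $R_t$ be the span of the states $A_wh_0$ with $|w|=t$.

**Lemma 1.**

1. *$G$ is connected, contains the nonzero scalars, and is normalized by $A_*$.*
2. *There is an $\ell$ such that, for every nonempty open set $\mathcal C$ of regular inputs, $G$ is the smallest algebraic group containing the matrices*
$$A_v^{-1}A(\xi')^{-1}A(\xi)A_v,\qquad \xi,\xi'\in\mathcal C,\quad v\in\mathcal C^{s-1},\quad 1\le s\le\ell.\tag{1}$$
3. *For all large $t$, we have $A_wR_t=R_{t+|w|}$ for regular $w$. Moreover, $R_t\otimes\mathbb C$ is a $G$-module whose composition factors attain the maximum defining $\beta(f)$.*

*Proof.* Changing one letter at a time writes $A_{w'}^{-1}A_w$ as a product of matrices of the form (1), with arbitrary regular letters and arbitrary $s$. For fixed $s$, these matrices are the values of a rational map on an irreducible variety, and they include $I$. So those with $s\le\ell$ generate a connected algebraic group, which is unchanged when the letters are restricted to the Zariski dense set $\mathcal C$. An increasing chain of connected algebraic subgroups of $GL_m$ stabilizes. This proves connectedness and statement 2.

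Taking $\xi$ proportional to $\xi'$ gives the scalars. Prepending $x_*$ to $v$ shows that $A_*^{-1}GA_*\subseteq G$, with equality by dimension.

Since $A_wR_t\subseteq R_{t+|w|}$, the dimension of $R_t$ is nondecreasing, hence eventually constant. This gives the equality in statement 3, and with it $G$-invariance. Fix a large $t$. Every $R_s$ lies in $A_*^{s-t}R_t$, so by minimality $\mathbb R^m$ is the sum of the spaces $A_*^jR_t$, $j\in\mathbb Z$. Each is the module $R_t$ twisted by a real automorphism of $G$, which does not change the values of $\nu$. ∎

Call a stack *polynomial* if $z_t^i=P_iz^i_{t-1}+q_i$, where the entries of $P_i$ and $q_i$ are polynomials in $(x_t,z^1_{t-1},\dots,z^{i-1}_{t-1})$, the readout is a polynomial in $(x_t,z_{t-1})$, and all these polynomials have degree at most one in $x_t$.

**Lemma 2.** *A polynomial stack of width $n\ge2$ with $o$ outputs is computed by a linear 2RNN of width $n$ and hidden size $O(d+N+n^2+o)$.*

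*Proof.* A 2RNN layer can forward signals and take affine combinations of them. Given a signal $s_t$ and a state coordinate $\zeta_t$ already computed, it can also produce $s_t\zeta_{t-1}$, using the block of size two
$$c_t=\zeta_t,\qquad e_t=s_tc_{t-1},\qquad c_0=\zeta_0.$$

Suppose $x_t,z^1_t,\dots,z_t^{i-1}$ are available. Starting from $s_t=1$ or from a coordinate of $x_t$, repeated use of this block yields any monomial of $P_i$ or $q_i$. We accumulate the monomials one at a time in at most $n^2+n$ registers. One more layer computes $z^i_t$, after which the registers are reused. The readout is obtained in the same way. ∎

### A.2 Proof of Theorem 1

Let a smooth stack of width $n$ compute $f$. We may assume $\beta(f)>1$. Write $z_w$ for the state after the word $w$, and $F_u$ for the map on states induced by the word $u$.

**Step 1: decoding the BIRNN state.** By minimality, a vector $h\in\mathbb R^m$ is a linear function of finitely many outputs $OA_vh$. The words $v$ can be taken nonempty, because $I$ is a linear combination of positive powers of $A_*$. Running the stack on these words defines a smooth map $\phi:\mathbb R^N\to\mathbb R^m$ with
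$$\phi(z_w)=A_wh_0\qquad\text{for all }w.$$

**Step 2: linearizing.** A *node* is a pair $p=(t,z)$ such that $z=z_w$ for some $w$ of length $t$. A word $u$ leads from $p$ to a *descendant* $pu$, which we call regular if $u$ can be chosen regular.

Let $M_i(p,u)$ be the $i$-th diagonal block of the Jacobian of $F_u$ at $z$. Jacobians are block triangular, so these blocks multiply under concatenation.

Let $D_p$ be the span of the functionals
$$\psi\longmapsto\partial_w^\gamma\,[\psi(z_w)],\qquad\psi\in C^\infty(\mathbb R^N).$$
Here the derivative is with respect to the inputs, has any order including zero, and is evaluated at any word of length $t$ with $z_w=z$. Each such functional depends on finitely many Taylor coefficients of $\psi$ at $z$.

The formula $(u_*\delta)(\psi)=\delta(\psi\circ F_u)$ defines a linear map $u_*:D_p\to D_{pu}$. Put $\mathrm{ev}(\delta)=\delta(\phi)$. By Step 1,
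$$\mathrm{ev}\circ u_*=A_u\circ\mathrm{ev},\qquad \mathrm{ev}(D_p)=R_t.\tag{2}$$
The second equality holds because the Taylor coefficients of the polynomial map $w\mapsto A_wh_0$ at any point span the same space as its values.

Choose weights $2>\omega_1>\dots>\omega_L>1$ that are linearly independent over $\mathbb Q$. In coordinates centred at $z$, a monomial of degree $k_i$ in block $i$ has weight $\alpha=\sum_i k_i\omega_i$, and $\alpha$ determines the $k_i$.

Let $D_p^\alpha$ consist of the functionals in $D_p$ that vanish on all monomials of weight above $\alpha$. Restriction to the monomials of weight $\alpha$ gives a map
$$\sigma:D_p^\alpha\to\bigotimes_i\mathrm{Sym}^{k_i}\mathbb R^{n_i}.$$
Its kernel is $D_p^{\alpha^-}$, where $\alpha^-$ is the preceding weight, and we set $D_p^{0^-}=0$.

Block $i$ of the Taylor series of $F_u(z+\zeta)-F_u(z)$ is the sum of $M_i(p,u)\zeta^i$, of linear terms in earlier blocks, and of terms of degree at least two. The last two kinds have weight above $\omega_i$. Therefore
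$$u_*D_p^\alpha\subseteq D_{pu}^\alpha,\qquad \sigma\circ u_*=\Big(\bigotimes_i\mathrm{Sym}^{k_i}M_i(p,u)\Big)\circ\sigma.\tag{3}$$

**Step 3: words with a common endpoint.** For a node $p$ and a later time $T$, let $r(p,T)$ be the largest rank of the differential of the map from the remaining inputs to the state at time $T$. This number cannot increase when $p$ is replaced by a descendant.

Choose a node $p_*$ that minimizes $\limsup_Tr(p,T)$, and call the minimum $r$. All descendants of $p_*$ have the same limsup. We may therefore assume that its time is large enough for Lemma 1.3.

*Claim.* Let $p$ be a descendant of $p_*$. For $x=(x_1,\dots,x_\ell)$ near $0$, there is a regular word $w(x)$, depending smoothly on $x$, such that the words $u(x)=x_1\cdots x_\ell\,w(x)$ all lead from $p$ to the same node.

To see this, let $p'$ be reached from $p$ by $\ell$ zero inputs. Choose a large $T$ with $r(p,T)\le r=r(p',T)$. Let $\Psi(x,w)$ be the state reached from $p$ at time $T$. Regular words are dense, so $\partial_w\Psi(0,w_0)$ has rank $r$ for some regular $w_0$.

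Since $d\Psi$ has rank at most $r$ everywhere, it has constant rank near $(0,w_0)$. The level set through this point is thus a manifold. Its projection to $x$ is a submersion there, because $d\Psi$ and $\partial_w\Psi$ have the same image. A local section gives $w(x)$ and proves the claim.

**Step 4: constructing a group.** Choose a weight $\kappa$ such that $\mathrm{ev}(D_{p_*}^\kappa)=\mathrm{ev}(D_{p_*})$. By (2), (3) and Lemma 1.3, we have $\mathrm{ev}(D^\kappa_p)=R_t$ at every regular descendant $p=(t,z)$ of $p_*$.

Attach to $(p,u)$ the following finite list of linear maps: all blocks $M_i(p,u)$, and the restrictions of $u_*$ to $D_p^\alpha$ for $\alpha\le\kappa$. Let $\rho(p,u)$ be the sum of their ranks, and let $\rho(p)$ be its minimum over regular $u$. These integers are uniformly bounded. Make the following choices:

- a regular descendant $p_0$ of $p_*$ that maximizes $\rho$;
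- a regular word $a$ attaining $\rho(p_0)$, with $p_1=p_0a$;
- a family $u(x)$ from $p_1$ to a node $p_2$, as in the claim;
- a regular word $c$ attaining $\rho(p_2)$.

Let $\mathcal C$ be the intersection of a small open ball around $0$ with an open convex cone of regular inputs. For $x\in\mathcal C^\ell$ the word $u(x)$ is regular. In particular $p_2$ is a regular descendant of $p_*$, so
$$\rho(p_2,c)\le\rho(p_0,a)\le\rho\big(p_0,\,a\,u(x)\,c\big).$$

The rank of a composition is at most the rank of each factor. Hence, for each map in the list, the words $a$, $c$ and $a\,u(x)\,c$ have the same rank. In other words, **$u(x)c$ maps the image of $a$ isomorphically onto the image of $c$.**

Denote the images of $a$ by
$$E_i=\mathrm{im}\,M_i(p_0,a),\qquad \widehat D^\alpha=a_*D_{p_0}^\alpha.$$
Fix $x^0\in\mathcal C^\ell$. On each of these spaces, let $g(x)$ be the map induced by $u(x)c$, followed by the inverse of the isomorphism induced by $u(x^0)c$. On $\mathbb R^m$, put $g(x)=A_{u(x^0)}^{-1}A_{u(x)}$.

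On $E_i$, this definition makes sense and is smooth for all small $x$, including irregular ones, because $u(x)c$ always maps into the image of $c$.

For $x\in\mathcal C^\ell$, equations (2) and (3) show that $g(x)$ commutes with the inclusions among the $\widehat D^\alpha$ and with the maps
$$\mathrm{ev}:\widehat D^\kappa\twoheadrightarrow R_{t_1},\qquad\sigma:\widehat D^\alpha\to\bigotimes_i\mathrm{Sym}^{k_i}E_i,$$
where $t_1$ is the time of $p_1$.

The kernel of the second map is $\widehat D^{\alpha^-}$. Indeed, if $\delta$ is in the kernel, then $(u(x)c)_*\delta$ lies in $c_*D_{p_2}^{\alpha^-}=(u(x)c)_*\widehat D^{\alpha^-}$, and $(u(x)c)_*$ is injective on $\widehat D^\alpha$.

Let $H$ be the complex algebraic group generated by the $g(x)$, $x\in\mathcal C^\ell$, acting on all these spaces at once. It is connected, since $\mathcal C^\ell$ is connected and $g(x^0)=1$. Its image in $GL_m(\mathbb C)$ is a closed subgroup of $G$.

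We show that this image is all of $G$. Fix a position $s$, and fix the other inputs in $\mathcal C$. Write $g[\xi]$ for $g(x)$ with $x_s=\xi$, and put $v=x_1\cdots x_{s-1}$. On $\mathbb R^m$, linearity of $A$ gives
$$\varepsilon^{-1}g[\varepsilon\xi]\longrightarrow g^\xi:=QA(\xi)A_v\qquad(\varepsilon\downarrow0,\ \xi\in\mathcal C),\tag{4}$$
where $Q$ is invertible and independent of $\xi$. So $g[\varepsilon\xi']^{-1}g[\varepsilon\xi]$ tends to the matrix (1), and Lemma 1.2 shows that $H$ maps onto $G$. Also $g^\xi\in G$, because $G$ is closed and contains the scalars.

**Step 5: counting orders of vanishing.** By Lemma 1.3, some composition factor $W$ of $R_{t_1}\otimes\mathbb C$ has a tensor factor $U$ with $\nu(U)=\beta(f)$. Let $\mathfrak s$ be the corresponding simple ideal.

Since $H$ maps onto $G$, we may regard $\mathfrak s$ as a simple ideal of $\mathfrak h/\mathrm{rad}\,\mathfrak h$, where $\mathfrak h$ is the Lie algebra of $H$. As in Section 3.1, every irreducible $H$-module is then a sum of copies of one irreducible $\mathfrak s$-module.

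By Step 4, $W$ is a subquotient of a tensor product $N_1\otimes\dots\otimes N_q$, where each $N_j$ is a composition factor of some $E_i\otimes\mathbb C$.

The group $G$ acts nontrivially on $\mathfrak s$, so one of the generators (1) does. Choose $s,v,\xi,\xi'$ accordingly. The automorphisms $\theta,\theta'$ of $\mathfrak s$ induced by $g^\xi,g^{\xi'}$ are then distinct.

Let $g_j[\cdot]$ denote the action on $N_j$. By continuity, $g[0]$ preserves the $H$-submodules of $E_i\otimes\mathbb C$, so $g_j[0]$ is defined. Smoothness gives
$$g_j[\varepsilon\xi]=g_j[0]+O(\varepsilon),$$
and likewise for $\xi'$. For $X\in\mathfrak s$ we have
$$g_j[\varepsilon\xi]\,X=\big(\mathrm{Ad}(g[\varepsilon\xi])X\big)\,g_j[\varepsilon\xi].$$
Letting $\varepsilon\downarrow0$ along both directions and using (4), we obtain
$$g_j[0]\,X=\theta(X)\,g_j[0]=\theta'(X)\,g_j[0].$$

Thus the image of $g_j[0]$ is an $\mathfrak s$-submodule annihilated by some nonzero element $\theta(X)-\theta'(X)$. Since $\mathfrak s$ is simple, all of $\mathfrak s$ annihilates it. Consequently, **$g_j[0]=0$ whenever $\mathfrak s$ acts nontrivially on $N_j$.**

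If this happened for two indices $j$, then $g[\varepsilon\xi]$ would be $O(\varepsilon^2)$ on the tensor product, and hence on $W$. This contradicts (4), since $g^\xi$ is invertible. So $\mathfrak s$ acts nontrivially on exactly one $N_j$, which must be a sum of copies of $U$. Therefore
$$\dim U\le\dim N_j\le n.$$

If $n\ge2\dim U$, we are done. Otherwise $N_j=U$ and $\dim N_j>n/2$. Consider a real composition series of $E_i$ under the $g(x)$. A real irreducible module complexifies either to an irreducible module or to a sum of two of equal dimension. So $N_j$ is the complexification of one of the real factors. The real Lie algebra of $H$ maps onto that of $G$, so $U$ is real and $\nu(U)=\dim U\le n$. ∎

### A.3 Proof of Corollary 1

Let $A_1,A_2$ be the values of $A$ on the first two basis vectors, and put $X=A_1^{-1}A_2$. For almost all parameters, $X$ has distinct nonzero eigenvalues, and neither $A_1$ nor $A_1^{-1}$ has a zero entry in a complex eigenbasis of $X$. We work in that basis and take $A_*=A_1$.

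For small $s$ we have $I+sX\in G$, so $X(I+sX)^{-1}\in\mathfrak g$. Its Taylor coefficients span the diagonal matrices. By Lemma 1.1, $\mathfrak g$ also contains $A_1^{-1}\mathrm{diag}(1,0,\dots,0)A_1$, which has no zero entry. Decomposing this matrix under the adjoint action of the diagonal matrices yields every off-diagonal matrix unit.

Hence $G=GL_m(\mathbb C)$. The BIRNN is then minimal as soon as $h_0$ and $O$ are nonzero, and $\beta=m$. Theorem 1 applies. ∎

### A.4 Proof of Theorem 2

Put $B_t(x)=A_*^{-t}A(x)A_*^{t-1}$. This map is linear in $x$, equals $I$ at $x_*$, and takes values in $G$ on regular inputs. Moreover,
$$A_{x_1\cdots x_t}=A_*^t\,B_t(x_t)\cdots B_1(x_1).\tag{5}$$

Fix a composition factor $W=U_1\otimes\dots\otimes U_j$, and give each real $U_i$ a basis witnessing this.

**Lemma 3.** *For each $t$, either all $B_t(x)$ act on $W$ as scalars, or they all act as $I\otimes b_t(x)\otimes I$ on a single factor $U_{i(t)}$. In the second case, if $U_{i(t)}$ is real, then $b_t(x)$ is a real matrix. With $i(t)=0$ in the scalar case, $i(t)$ is periodic in $t$.*

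*Proof.* The connected group $G$ acts on $W$ by Kronecker products. By density, so does every $B_t(x)$. In particular, $I$, $B_t(x)$ and their sum $B_t(x+x_*)$ are all Kronecker products.

A sum of two nonzero decomposable tensors is decomposable only if they are proportional in all factors but at most one. So each $B_t(x)$ acts on at most one factor. A real vector space is not a finite union of proper subspaces, so one factor serves for all $x$.

Suppose this factor is real. Take a regular $x$ with $b_t(x)$ nonscalar; such $x$ are dense. Since $B_t(x)$ normalizes $\mathfrak g\cap\mathbb R^{m\times m}$, Schur's lemma gives $\overline{b_t(x)}=\lambda b_t(x)$ for some scalar $\lambda$. Applying this to $x+sx_*$ for small $s\neq0$ shows that $\lambda b_t(x)+sI$ is proportional to $b_t(x)+sI$. Hence $\lambda=1$.

Finally, $i(t)=i\ge1$ exactly when some invertible $B_t(x)$ acts nontrivially on the simple ideal of $U_i$. We have $B_{t+1}=A_*^{-1}B_tA_*$, and conjugation by $A_*$ permutes the finitely many simple ideals. This gives periodicity. ∎

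**Part (a).** Take $A_*=I$. A block triangular form is a polynomial stack of width $b$. By Lemma 2, $n\ge b$ implies $f\in\mathcal H_{\rm lin}(n)$. By Theorem 1, it remains to show that $b\le\max(\beta(f),2)$.

Here $B_t=A$, and $G$ is generated by the invertible $A(x)$. Let $V$ be a real irreducible diagonal block of dimension $b>2$. Its complexification is $W$ or $W\oplus\overline W$, with $W$ irreducible and $\dim W>1$. By Lemma 3 and irreducibility, $W$ has a single tensor factor $U$.

In the first case, $b=\dim U\le\nu(U)$. In the second case $U$ is not real: otherwise Lemma 3 would give $W$ an invariant real form, and $V$, which is $W$ viewed as a real space, would be reducible. So $b=2\dim U=\nu(U)$.

**Part (b).** By Theorem 1 and Lemma 2, it suffices to build a polynomial stack of width $\max(\beta(f),2)$.

The space $\mathbb C^m$ is completely reducible under the group generated by $G$ and $A_*$. By Clifford's theorem, it is also completely reducible under the normal subgroup $G$. It is thus a direct sum of modules $W$ as above.

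For each summand put $U_0=\mathbb C$. For $0\le i\le j$, let $b_{t,i}(x)$ be the normalized partial trace of $B_t(x)|_W$ onto $U_i$ if $i=i(t)$, and the identity otherwise. By Lemma 3,
$$B_t(x_t)\cdots B_1(x_1)\big|_W=\bigotimes_{i=0}^j Z_{t,i},\qquad Z_{t,i}=b_{t,i}(x_t)Z_{t-1,i},\quad Z_{0,i}=I.$$
Each column of $Z_{t,i}$ is a real recurrence of size $\nu(U_i)$, or of size two when $i=0$.

The matrix $b_{t,i}(x)$ is affine in $x$. Its coefficients are polynomials in periodic sequences and in the entries of $A_*^{\pm t}$, so they are linear recurrence sequences in $t$. One autonomous real linear recurrence generates their real and imaginary parts, together with the entries of $A_*^{t-1}$. In real Schur form, this recurrence is a polynomial stack of width two, which we place below the $Z_{t,i}$.

By (5), the BIRNN state $h_{t-1}$ is now a polynomial in the state of the stack at time $t-1$. The output $OA(x_t)h_{t-1}$ has the required form. ∎

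### A.5 Proof of Theorem 3

**The BIRNN.** Take basis vectors $\epsilon_j$ indexed by the integers, and put
$$r_t=\sum_{j=0}^{2k}x_{t,j}\,\epsilon_{t-k+j},\qquad \eta_t=\epsilon_{1-k}\wedge\dots\wedge\epsilon_0\wedge r_1\wedge\dots\wedge r_t.$$
The determinant at time $t$ is the coefficient of $\epsilon_{1-k}\wedge\dots\wedge\epsilon_t$ in $\eta_t$.

Write the sum of the terms of $\eta_t$ that contain all of $\epsilon_{1-k},\dots,\epsilon_{t-k}$ as $\epsilon_{1-k}\wedge\dots\wedge\epsilon_{t-k}\wedge h_t$. Renaming $\epsilon_{t-k+1},\dots,\epsilon_{t+k}$ as $e_0,\dots,e_{2k-1}$ makes $h_t$ an element of $\bigwedge^k\mathbb R^{2k}$. We have $h_0=e_0\wedge\dots\wedge e_{k-1}$, and the determinant is the coordinate of $h_t$ along this vector.

The row $r_t$ involves no $\epsilon_j$ with $j<t-k$. Before renaming, $\epsilon_{t-k}\wedge h_t$ is therefore the part of $h_{t-1}\wedge r_t$ that contains $\epsilon_{t-k}$. So $h_t=A(x_t)h_{t-1}$ with $A$ linear, which is a BIRNN of size $\binom{2k}k$.

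Replacing $\epsilon_{t-k}$ by $\epsilon_{t-k}-r_t/x_{t,0}$ in $h_{t-1}$ does not change $h_{t-1}\wedge r_t$. For an input $x=(x_0,\dots,x_{2k})$ with $x_0\ne0$, this gives
$$A(x)=(-1)^kx_0\,{\textstyle\bigwedge^k}K(x),\tag{6}$$
where $K(x)$ is the companion matrix defined by
$$K(x)e_0=-\frac1{x_0}\sum_{j=1}^{2k}x_je_{j-1},\qquad K(x)e_j=e_{j-1}\quad(j\ge1).$$

**The lower bound.** For $x_*=(1,0,\dots,0,-1)$, the matrix $K(x_*)$ is a cyclic shift. The invertible matrices $K(x_*)^{-1}K(x)$ are all the invertible matrices that differ from $I$ only in column $0$. Their conjugates by the shift include all elementary matrices, and so generate $GL_{2k}(\mathbb R)$.

By (6) and Lemma 1.1, $G$ is the image of $GL_{2k}(\mathbb C)$ acting on $\bigwedge^k\mathbb C^{2k}$. This is a real, irreducible module of the simple Lie algebra $\mathfrak{sl}_{2k}$. Hence the BIRNN is minimal and $\beta=\binom{2k}k$. Theorem 1 completes statement 1.

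**One division.** The matrix $-x_0K(x)$ is linear in $x$. Let $Z_0$ consist of the first $k$ columns of $I_{2k}$, let $\Delta_0=1$, and run
$$Z_t=-x_{t,0}K(x_t)\,Z_{t-1},\qquad\Delta_t=x_{t,0}\,\Delta_{t-1}.$$
This is a polynomial stack of width $2k$ with $2k^2+1$ state variables.

By (6), the exterior product of the columns of $Z_t$ equals $\Delta_t^{k-1}h_t$. So the two quantities
$$OA(x_t)\big(\Delta_{t-1}^{k-1}h_{t-1}\big)\qquad\text{and}\qquad\Delta_{t-1}^{k-1}$$
are polynomial readouts of degree at most one in $x_t$. Their quotient is $\mathrm{band}_k(x_1\cdots x_t)$ whenever $\Delta_{t-1}\ne0$. Lemma 2 gives a linear 2RNN of width $2k$ and hidden size $O(k^2)$ with these two outputs. ∎
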